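\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\newcommand{\code}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\odim}{odim}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title[Neural codes with $k$ maximal codewords]{Neural codes with $k$ maximal codewords:\\ open and closed embedding dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A neural code records which groups of neurons fire together. Its open (respectively, closed) embedding dimension is the least dimension in which it is realized by convex open (respectively, closed) sets. Johnston, Shiu, and Spinner showed that, for codes with at most three maximal codewords, each of these dimensions is infinite or at most two. Does the number of maximal codewords always bound a finite embedding dimension? We show that it does for open sets but not for closed sets. Indeed, every code $\D$ gives rise to a code with four maximal codewords whose open embedding dimension is two and whose closed embedding dimension is two more than that of $\D$. Moreover, for each $k\geq 4$, we determine all pairs of open and closed embedding dimensions of codes with $k$ maximal codewords.
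\end{abstract}

\maketitle

\section{Introduction}
A \emph{place cell} is a hippocampal neuron that is active while an animal occupies a certain region, the cell's \emph{receptive field}. The groups of cells that are active together make up a \emph{neural code}. Receptive fields tend to be convex, and so one asks whether a given code can be generated by convex sets, and in what dimension~\cite{ring, curto}. The answer depends on whether the sets are open or closed~\cite{cruz, LSW}. We write $\odim(\code)$ and $\cdim(\code)$ for the two minimal dimensions, with value $\infty$ when no such sets exist.

In two known cases, these dimensions are controlled by the number $k$ of maximal codewords, however many neurons there are. Cruz {\em et al.}\ proved that both are at most $\max\{2,k-1\}$ if the code contains all intersections of its maximal codewords~\cite{cruz}. Johnston, Shiu, and Spinner treated all codes with $k\leq 3$: either both dimensions are infinite or both are at most two~\cite[Theorem~1.1 and Remark~3.7]{JSS}. We ask what restrictions $k$ places on the two dimensions when $k \geq 4$. The complete answer is as follows.

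\begin{thm}\label{thm:main}
Let $k\geq 4$ and $a,b\in\{1,2,\dots\}\cup\{\infty\}$. There is a code $\code$ with exactly $k$ maximal codewords such that $\odim(\code)=a$ and $\cdim(\code)=b$ if and only if one of the following holds:
\begin{itemize}
\item $a=b=1$, or
\item $a\in\{2,\dots,k-1\}\cup\{\infty\}$ and $2\leq b\leq\infty$.
\end{itemize}
\end{thm}

Thus the bound of~\cite{cruz,JSS} extends to all open convex codes, whereas for closed convex codes no bound at all survives the step from three maximal codewords to four. The reason is that four maximal codewords can carry the closed realization problem of an arbitrary code.

\begin{thm}\label{thm:universal}
For every code $\D$, there is a code $\code$ with exactly four maximal codewords such that $\odim(\code)=2$ and $\cdim(\code)=\cdim(\D)+2$ (where $\infty+2=\infty$).
\end{thm}

The closest prior result is due to Jeffs, who showed that every pair with $2\leq a,b\leq\infty$ occurs when the number of maximal codewords is unrestricted~\cite{jeffs-vectors}. Theorem~\ref{thm:main} and~\cite{JSS} together tell us the least number that each pair with $a \neq b$ requires. Gambacini {\em et al.}\ had earlier used sunflowers to force closed embedding dimension $n$, with $n+1$ maximal codewords~\cite[Theorem~3.7]{GJMS}. Gaps between the two dimensions have also been studied for codes with small codewords~\cite{JSSW}. For codes with four maximal codewords, prior work mainly concerns whether a realization exists at all~\cite{four, GJMS, GP, LSW, liu}.

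As in~\cite{jeffs-vectors}, our proofs combine sunflowers of convex sets~\cite{jeffs-sunflower, LSW} with unions that are forced to be convex, which Chan {\em et al.}\ call rigid structures~\cite{chan}. We use them in a different way. A sunflower with only three petals forces one receptive field to be flat, and forces the region of a maximal codeword to be a face of that field. An arbitrary code can then be placed in the field as a cone whose apex lies on this face. All of the new neurons fire at the apex, so the number of maximal codewords does not grow.

Section~\ref{sec:bkrd} contains definitions and tools, including the bound for open sets. Theorems~\ref{thm:main} and~\ref{thm:universal} are proved in Section~\ref{sec:results}, and Section~\ref{sec:discussion} is a short discussion.

\section{Background}\label{sec:bkrd}
Here we fix notation and collect the results that we need.

\subsection{Neural Codes}

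\begin{definition}
A \emph{neural code} is a set $\code$ of subsets (\emph{codewords}) of a finite set $N$ of \emph{neurons}. A codeword is \emph{maximal} if it is maximal in $\code$ under inclusion. We always assume that $\emptyset\in\code$ and $\code\neq\{\emptyset\}$.

Given subsets $\{U_i\}_{i\in N}$ of $\R^d$, the \emph{codeword at} a point $x$ is $\{i\in N\mid x\in U_i\}$. The sets \emph{realize} the code consisting of the codewords at all points of $\R^d$. The \emph{open embedding dimension} $\odim(\code)$ is the least $d$ such that convex open sets in $\R^d$ realize $\code$, or $\infty$ if there is no such $d$. We call $\code$ \emph{open convex} if $\odim(\code)<\infty$. The \emph{closed embedding dimension} $\cdim(\code)$ and \emph{closed convex} codes are defined likewise.
\end{definition}

We write codewords as strings, with maximal ones in bold, and put $U_\sigma:=\bigcap_{i\in\sigma}U_i$. If $\sigma$ is a maximal codeword, then $U_\sigma$ is exactly the set of points with codeword $\sigma$.

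Deleting a neuron from all codewords cannot increase either dimension. Adding a codeword that consists of a single new neuron changes neither dimension, because we may intersect a realization with a large ball and place the new set far away. We will also often use connectedness in the following form: if a segment is covered by two sets that are both open or both closed, and it meets each of them, then it meets their intersection.

Dimension one was settled by Jeffs~\cite{jeffs-vectors} (see also~\cite[Remark~3.4]{chan}).

\begin{prop}\label{prop:dim-1}
A code $\code$ has $\odim(\code)=1$ if and only if $\cdim(\code)=1$.
\end{prop}

\begin{exmp}\label{ex:all-values}
Every value of $\cdim$ occurs. For $m\geq 1$, the code of all proper subsets of $\{1,\dots,m+1\}$ is realized by the facets of a simplex in $\R^m$, and by Helly's theorem it has no convex realization in lower dimension. The code $\{\mathbf{12},\mathbf{13},\emptyset\}$ has $\cdim=\infty$, by connectedness.
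\end{exmp}

\subsection{Slicing}
The following operation comes from the proof by Cruz {\em et al.}\ that open convexity is preserved under adding non-maximal codewords~\cite[Theorem~1.3]{cruz}. Suppose that all sets of a convex realization lie in a closed ball. A \emph{cap} is the intersection of this ball with a half-space. Any finitely many distinct points of the boundary sphere have pairwise disjoint, arbitrarily small caps as neighborhoods in the ball. To \emph{slice} a cap \emph{with label} $\tau$ is to remove it from every set whose neuron is not in $\tau$. Within the cap, each codeword $\sigma$ becomes $\sigma\cap\tau$, and elsewhere nothing changes. The sets remain convex. Open sets remain open if we use a closed half-space, and closed sets remain closed if we use an open one.

\begin{lem}\label{lem:sphere}
Let $d\geq 2$. Suppose that convex open sets in $\R^d$ realize a subset of $\code$, and that each maximal codeword of $\code$ occurs on the unit sphere. Then $\odim(\code)\leq d$.
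\end{lem}
\begin{proof}
For each maximal codeword $\mu$, the open set $U_\mu$ contains infinitely many points of the sphere. So we can choose pairwise disjoint caps of the unit ball, one for each $\tau\in\code$, such that the cap of $\tau$ lies in $U_\mu$ for some maximal $\mu\supseteq\tau$. Intersect all sets with the open unit ball, and slice the cap of each $\tau$ with label $\tau$. The result realizes $\code$.
\end{proof}

The bound for open sets is a quick consequence. We have not seen it stated in this generality.

\begin{prop}[Bound for open sets]\label{prop:open-bound}
Let $\code$ have $k$ maximal codewords. If some open convex subset of $\code$ (for instance, $\code$ itself) contains all of them, then $\odim(\code)\leq\max\{2,k-1\}$.
\end{prop}
\begin{proof}
In a convex open realization of the subset, choose points $x_1,\dots,x_k$ at which the maximal codewords occur. Let $d=\max\{2,k-1\}$. The unit sphere of $\R^d$ contains $k$ affinely independent points, and some affine map sends them to $x_1,\dots,x_k$. Apply Lemma~\ref{lem:sphere} to the preimages of the sets under this map.
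\end{proof}

\subsection{Sunflowers and Convex Unions}
A \emph{sunflower} is a collection of sets (\emph{petals}) whose pairwise intersections are all equal to the same nonempty set (the \emph{center}). Jeffs proved that, for a sunflower of more than $d$ convex open sets in $\R^d$, each hyperplane meeting all petals also meets the center~\cite{jeffs-sunflower}; the planar case is~\cite[Lemma~3.2]{LSW}. We use this in the following form.

\begin{prop}\label{prop:sunflower}
Consider a sunflower of $n$ convex open sets in $\R^d$. If some convex open set meets every petal but not the center, then $d\geq n$.
\end{prop}
\begin{proof}
Some hyperplane has this set and the center in opposite open half-spaces. It meets every petal but not the center.
\end{proof}

\begin{exmp}[{\cite[\S5]{jeffs-ic}}]\label{ex:sunflower}
For $a\geq 3$, let $\mathcal{S}_a$ consist of $\{1,\dots,a\}$, $\{s\}$, $\emptyset$, and the codewords $\{i,s\}$ and $\{i\}$ for $1\leq i\leq a$. It has $a+1$ maximal codewords and contains all their intersections. Hence $\odim(\mathcal{S}_a)=a$, by~\cite[Theorem~1.2]{cruz} and Proposition~\ref{prop:sunflower}. On the other hand, $\cdim(\mathcal{S}_a)=2$: take $a$ segments from a common point in the plane and one more segment crossing them.
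\end{exmp}

The next lemma is our source of rigid structures in the sense of~\cite{chan}.

\begin{lem}\label{lem:rigid}
Let $X,Y\subseteq\R^d$ be intersecting closed convex sets. If $X\smallsetminus Y$ and $Y\smallsetminus X$ lie in disjoint closed sets, then $X\cup Y$ is convex.
\end{lem}
\begin{proof}
Around each point is a ball in which $X\cup Y$ agrees with $X$ or with $Y$. So $X\cup Y$ is closed, connected, and locally convex. Such sets are convex, by Tietze's theorem~\cite{tietze}.
\end{proof}

\section{Main Results}\label{sec:results}
We first describe codes, called frames, into which any other code can be inserted (Proposition~\ref{prop:insert}). After three geometric lemmas, we construct a frame $\G_a$ of open embedding dimension $a$ for each $2\leq a\leq\infty$.

\subsection{Frames}

\begin{definition}\label{def:frame}
A \emph{frame} is a code $\G$, with a neuron $q$ lying in exactly two codewords $\eta\subsetneq\zeta$, such that the following hold.
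\begin{itemize}
\item[(F1)] In every closed convex realization $\{V_i\}$ of $\G$, in any $\R^d$, the set $V_q$ lies in an affine subspace $A\neq\R^d$, and some affine function $g$ on $A$ is zero on $V_\zeta$ and positive on $V_q\smallsetminus V_\zeta$.
\item[(F2)] For each $m\geq1$, there is a closed convex realization of $\G$ in $\R^2\times\R^m$ with codeword $\zeta$ at $(0,0,y)$ and codeword $\eta$ at $(-\lambda,0,y)$, whenever $\|y\|\leq 1$ and $0<\lambda\leq 1$.
\end{itemize}
\end{definition}

Note that $\zeta$ is a maximal codeword. Now let $\D$ be any code, on a set $N$ of neurons disjoint from those of $\G$. Take one more new neuron $e_\tau$ for each $\tau\in\D$, let $N^+:=N\cup\{e_\tau\mid\tau\in\D\}$, and define
\[
\G[\D]~:=~\G~\cup~\{\zeta\cup N^+\}~\cup~\{\eta\cup\tau,~\eta\cup\tau\cup\{e_\tau\}\mid\tau\in\D\}~.
\]
The maximal codewords of $\G[\D]$ are those of $\G$, with $\zeta$ replaced by $\zeta\cup N^+$. Deleting the neurons of $N^+$ gives back $\G$.

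\begin{prop}\label{prop:insert}
If $\G$ is a frame and $\D$ is any code, then $\cdim(\G[\D])=\cdim(\D)+2$. Also, $\G[\D]$ is open convex if and only if $\G$ is.
\end{prop}
\begin{proof}
Let $\{V_i\}$ be a closed convex realization of $\G[\D]$ in $\R^d$. The sets indexed by the neurons of $\G$ realize $\G$, so we obtain $A$ and $g$ as in (F1). Choose a point $p$ with codeword $\zeta\cup N^+$ and, for each $\tau\in\D$, a point $x_\tau$ with codeword $\eta\cup\tau\cup\{e_\tau\}$. Then $g(p)=0<g(x_\tau)$. Fix $0<\varepsilon<\min_\tau g(x_\tau)$ and let $H:=\{x\in A\mid g(x)=\varepsilon\}$. This affine subspace has dimension at most $d-2$ and is disjoint from $V_\zeta$.

We claim that $\{V_i\cap H\}_{i\in N}$ realizes $\D$ in $H$. Every codeword of $\G[\D]$ other than $\zeta\cup N^+$ intersects $N$ in a codeword of $\D$, so only codewords of $\D$ occur. Conversely, the segment $[p,x_\tau]\subseteq V_{e_\tau}$ crosses $H$, and the codeword at the crossing can only be $\eta\cup\tau\cup\{e_\tau\}$. So each $\tau\in\D$ occurs. Hence $\cdim(\D)\leq d-2$.

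For the reverse inequality, let $\{W_i\}_{i\in N}$ be a closed convex realization of $\D$ in $\R^m$, and choose a point $y_\tau$ with codeword $\tau$ for each $\tau\in\D$. After scaling and intersecting with the closed unit ball, we may assume that this ball contains all $W_i$ and all $y_\tau$. To the realization of $\G$ in (F2), add the following compact convex sets, where $\mathbf{0}$ is the origin of $\R^2\times\R^m$:
\[
V_i:=\conv\big(\{\mathbf{0}\}\cup\{(-1,0,y)\mid y\in W_i\}\big)\quad(i\in N),
\qquad
V_{e_\tau}:=\big[\mathbf{0},\tfrac12(-1,0,y_\tau)\big]\quad(\tau\in\D)~.
\]
The codeword at $\mathbf{0}$ becomes $\zeta\cup N^+$, while $\zeta$ still occurs at $(0,0,y)$ for $0<\|y\|\leq1$. All other points of the new sets have the form $(-\lambda,0,y)$ with $0<\lambda\leq 1$ and $\|y\|\leq 1$. At a point of this form, the codeword is $\eta\cup\tau$, where $\tau$ is the codeword of $\{W_i\}$ at $y/\lambda$, with $e_\tau$ added exactly when $y/\lambda=y_\tau$ and $\lambda\leq\frac12$. We have therefore realized $\G[\D]$ in $\R^{m+2}$.

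Finally, if $\G[\D]$ is open convex, then so is $\G$, by deleting neurons. Conversely, extend a convex open realization of $\G$ by $U_i:=U_\zeta$ for all $i\in N^+$. This replaces $\zeta$ by $\zeta\cup N^+$ and changes no other codeword, so Proposition~\ref{prop:open-bound} applies to $\G[\D]$.
\end{proof}

\subsection{Flat Centers}
The next three lemmas will be used to verify (F1). The first two refine the observation in~\cite[Lemma~3.3]{GJMS} that the center of a closed sunflower in the plane can be forced to have empty interior.

\begin{lem}\label{lem:triangle}
Let $T$ be a triangle with vertices $u,v,z$, and let $h$ be the affine function on its plane with $h(u)=h(v)=0$ and $h(z)=1$. Let $P_1,P_2,P_3$ be closed convex sets such that $u\in P_1$, $v\in P_3$, and $P_2$ contains a point $c$ strictly between $u$ and $v$. Assume that $K:=T\cap P_1\cap P_2\cap P_3$ is disjoint from $[u,v]$ and contains two points of $[z,u]$ or two points of $[z,v]$. Then $T\cap P_1\cap P_2$ or $T\cap P_2\cap P_3$ contains a point at which $h<\min_K h$.
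\end{lem}
\begin{proof}
Let $y\in K$ minimize $h$, so $h(y)>0$. The lines $zu$ and $zv$ avoid $c$, so some $x\in K$ lies off the line $yc$. The points $u$ and $v$ are on opposite sides of this line, and by symmetry we may assume that $x$ is on the side of $u$. Then
\[
u-y~=~\alpha(c-y)+\beta(x-y)\qquad\text{with }\beta>0~.
\]
Comparing values of $h$ gives $\alpha h(y)=h(y)+\beta(h(x)-h(y))$, so $\alpha>0$ as well. For small $\varepsilon>0$, the point $y+\varepsilon(u-y)$ therefore lies in $\conv\{y,c,x\}\subseteq P_2$. It also lies in $[y,u]\subseteq T\cap P_1$, and the value of $h$ there is $(1-\varepsilon)h(y)$.
\end{proof}

\begin{lem}\label{lem:flat}
Let $P_1,P_2,P_3$ be closed convex sets with $P_1\cap P_2=P_2\cap P_3=Z\neq\emptyset$. Let $u\in P_1$ and $v\in P_3$. If $[u,v]$ meets $P_2$ but not $Z$, then neither $u$ nor $v$ lies in the affine hull $\aff Z$.
\end{lem}
\begin{proof}
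Let $c\in[u,v]\cap P_2$. As $c\notin Z$, it is in neither $P_1$ nor $P_3$; in particular $c\neq u,v$. Let $z$ be in the relative interior of $Z$. Then $z$ is not on the line $uv$, as otherwise $c$ would lie in $[z,u]\subseteq P_1$ or in $[z,v]\subseteq P_3$. If $u$ or $v$ were in $\aff Z$, then $Z$ would contain an initial piece of $[z,u]$ or $[z,v]$. Lemma~\ref{lem:triangle}, with $K=T\cap Z$, would then yield a point of $K$ at which $h<\min_K h$, which is absurd.
\end{proof}

The third lemma turns a flat center into a face, by continuing a petal through the center.

\begin{lem}\label{lem:face}
Let $P,Q,R\subseteq\R^d$ be closed convex sets such that $P\cup Q$ is convex and
\[
P\cap Q~=~(P\cup Q)\cap R~=~Z~,\qquad\text{where }\emptyset\neq Z\neq Q~.
\]
Assume that there are points $u\in P$ and $v\in R$ outside $\aff Z$. Then $Q$ lies in an affine subspace $A\neq\R^d$, and some affine function on $A$ is zero on $Z$ and positive on $Q\smallsetminus Z$.
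\end{lem}
\begin{proof}
Let $A:=\aff(Z\cup\{u\})$, and let $g$ be the affine function on $A$ that is zero on $Z$ and has $g(u)=-1$. For $x\in Q\smallsetminus Z$, the segment $[x,u]\subseteq P\cup Q$ meets $Z$ by connectedness, necessarily strictly between $x$ and $u$. Hence $x\in A$ and $g(x)>0$.

It remains to show that $v\notin A$. Let $z$ be in the relative interior of $Z$. The convex set $P\cup Q$ contains $Z$ and has points on both sides of the hyperplane $\aff Z$ of $A$, so it contains a neighborhood of $z$ in $A$. If $v\in A$, then the points of $[z,v]$ near $z$ lie in $(P\cup Q)\cap R=Z$. This contradicts $v\notin\aff Z$.
\end{proof}

\subsection{A Frame That Is Open Convex in the Plane}
Consider the following code, with $\zeta=1234qw$ and $\eta=qw$:
\[
\G_2~:=~\{\mathbf{1234qw},~\mathbf{126w},~\mathbf{1345},~\mathbf{456},~123,~12w,~134,~12,~13,~45,~qw,~6,~\emptyset\}~.
\]
The three maximal codewords containing neuron $1$ satisfy the Path-of-Facets Condition of~\cite{JSS}: exactly one of their pairwise intersections equals the triple intersection. So do the three containing neuron $4$, and neuron $6$ closes these two overlapping paths into a cycle. This is the pattern of the code C6 of Goldrup and Phillipson, which is open convex but not closed convex~\cite{GP}. The codewords $12$, $123$, and $13$ give closed sets a way to close the cycle, but only with $V_\zeta$ flat (see Figure~\ref{fig:frame}).

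\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.7]
\fill[blue!12] (0,0)--(2,0)--(1,1)--cycle;
\fill[red!12] (0,0)--(0,2)--(1,1)--cycle;
\draw[gray] (2,0)--(0,2);
\draw[thick] (-1,0)--(2,0)--(0,3)--(0,0)--(1,1);
\foreach \x/\y in {0/0,2/0,0/2,0/3} {\fill (\x,\y) circle (1.3pt);}
\node[below] at (0,-.05) {$\mathbf{1234qw}$};
\node[right] at (2,0) {$\mathbf{126w}$};
\node[left] at (0,2) {$\mathbf{1345}$};
\node[left] at (0,3) {$\mathbf{456}$};
\node[above] at (-.65,0) {$qw$};
\node[below] at (1.2,0) {$12w$};
\node[left] at (0,1) {$134$};
\node[left] at (0,2.5) {$45$};
\node[right] at (.9,1.75) {$6$};
\node at (1.15,.35) {$12$};
\node at (.33,1.2) {$13$};
\node[fill=white,inner sep=1pt] at (.58,.58) {\small $123$};
\end{tikzpicture}
\caption{A closed convex realization of $\G_2$. After taking the product with $\R^m$, a cone over a realization of $\D$ is placed above the segment $qw$.}
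\label{fig:frame}
\end{figure}

\begin{lem}\label{lem:frame-2}
The code $\G_2$ is a frame, and it has a closed convex realization in $\R^2$.
\end{lem}
\begin{proof}
The following sets, shown in Figure~\ref{fig:frame}, realize $\G_2$:
\begin{align*}
V_1&=\conv\{(0,0),(2,0),(0,2)\}, & V_2&=V_1\cap\{y\leq x\}, & V_3&=V_1\cap\{y\geq x\},\\
V_4&=\{0\}\times[0,3], & V_5&=\{0\}\times[2,3], & V_6&=[(2,0),(0,3)],\\
V_q&=[-1,0]\times\{0\}, & V_w&=[-1,2]\times\{0\}. &&
\end{align*}
Their products with $\R^m$ satisfy (F2).

For (F1), let $\{V_i\}$ be any closed convex realization of $\G_2$, and let $Z:=V_\zeta$. We begin with a minimum-distance argument like those in~\cite{cruz,GP}. Choose $u\in V_{126w}$ and $u'\in V_{456}$, and let $f$ be the distance to the segment $[u,u']\subseteq V_6$. This is a convex function. Let $v$ minimize $f$ on the closed set $V_{1345}$. That set is disjoint from $V_6$, so $f(v)>0$.

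We claim that $[u,v]$ misses $Z$. Suppose that $z\in[u,v]\cap Z$. Then $z\neq v$ and $f(u)=0$, so $f(z)<f(v)$. The segment $[z,u']$ lies in $V_4\subseteq V_1\cup V_5$, with $z\in V_1$ and $u'\in V_5$. So it contains a point $v'$ of $V_{145}=V_{1345}$. As $f(u')=0$, we get $f(v')\leq f(z)<f(v)$, contrary to the choice of $v$.

Next, $[u,v]\subseteq V_1=V_2\cup V_3$, with $u\in V_2$ and $v\in V_3$, so $[u,v]$ meets $V_{23}$. Lemma~\ref{lem:flat}, applied to $(V_w,V_{23},V_4)$, shows that $u,v\notin\aff Z$. Finally, we read from the code that $V_{1w}\cup V_q=V_w$ and $V_{1w}\cap V_q=V_w\cap V_4=Z$. Hence (F1) follows from Lemma~\ref{lem:face} with $(P,Q,R)=(V_{1w},V_q,V_4)$.
\end{proof}

\begin{lem}\label{lem:open-2}
For every code $\D$, we have $\odim(\G_2)=\odim(\G_2[\D])=2$.
\end{lem}
\begin{proof}
Consider the following convex open cones in $\R^2$:
\begin{gather*}
U_1=\{y>0\},\quad U_4=\{x>0\},\quad U_3=U_1\cap U_4,\quad U_6=\{x+y<0\},\\
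U_2=U_w=U_1\cap\{y>x\},\quad U_5=U_4\cap\{x>y\},\quad U_q=U_2\cap U_4~.
\end{gather*}
The codewords are $\zeta$, $134$, and $1345$ on $U_1\cap U_4$; they are $12w$ and $126w$ on $U_1\smallsetminus U_4$; they are $45$ and $456$ on $U_4\smallsetminus U_1$; and they are $6$ and $\emptyset$ elsewhere. Each maximal codeword occurs on the unit circle, so $\odim(\G_2)\leq 2$ by Lemma~\ref{lem:sphere}. Adding the sets $U_i:=U_q$ for $i\in N^+$ shows in the same way that $\odim(\G_2[\D])\leq2$.

In any realization, $V_q$ has at least two points, so (F1) implies that $\cdim(\G_2)\geq 2$. By Proposition~\ref{prop:dim-1}, we have $2\leq\odim(\G_2)\leq\odim(\G_2[\D])$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Take $\code=\G_2[\D]$, and apply Proposition~\ref{prop:insert} and Lemmas~\ref{lem:frame-2} and~\ref{lem:open-2}.
\end{proof}

\subsection{Frames of Higher Open Embedding Dimension}
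For $r\geq0$, let $\mathcal{H}_r$ be the code on the neurons $1,\dots,9,q,s,t,w,p_1,\dots,p_r$ that has the $r+4$ maximal codewords
\[
\zeta=\mathbf{123457qw\,p_1\cdots p_r},\quad\mathbf{148stw},\quad\mathbf{123689st},\quad\mathbf{359st},\quad\mathbf{sp_1},\dots,\mathbf{sp_r}
\]
and the non-maximal codewords
\[
\eta=qw,\quad 18st,\quad 39st,\quad 14w,\quad 35,\quad 1236,\quad 1237,\quad 123,\quad 1,\quad 3,\quad s,\quad p_1,\dots,p_r,\quad\emptyset~.
\]
We define $\G_\infty:=\mathcal{H}_0$ and, for $3\leq a<\infty$,
\[
\G_a~:=~\mathcal{H}_{a-3}~\cup~\{2,~126,~8st,~9st,~289st,~12689st\}~\cup~\{237,~2357\}~.
\]
The first six added codewords are contained in $123689st$, and the last two in $\zeta$. So $\G_a$ has $a+1$ maximal codewords. By inspection of the codewords, every realization $\{V_i\}$ of $\G_a$, for $3\leq a\leq\infty$, satisfies the following:
\begin{itemize}
\item[(R1)] $V_t\subseteq V_8\cup V_9$, \ $V_{89}\subseteq V_2$, \ and \ $V_t\cap V_7=\emptyset$;
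\item[(R2)] $V_{12}\subseteq V_3\cup V_6$, \ $V_{23}\subseteq V_1\cup V_7$, \ and \ $V_6\cap V_7=\emptyset$;
\item[(R3)] $V_4,V_{12},V_5,V_{p_1},\dots,V_{p_r}$ form a sunflower with center $V_\zeta$;
\item[(R4)] $V_4\cup V_q=V_w$ \ and \ $V_4\cap V_q=V_w\cap V_5=V_\zeta$.
\end{itemize}
The purpose of the eight added codewords is to make the code open convex. Relation (R2) keeps closed sets from using them to avoid a flat center.

\begin{lem}\label{lem:frame-a}
For $3\leq a\leq\infty$, the code $\G_a$ is a frame. Also, $\G_\infty$ has a closed convex realization in $\R^2$.
\end{lem}
\begin{proof}
We start with (F2). Write $C(i,j):=\conv\{(0,0),(4,i),(4,j)\}$, which is a segment if $i=j$. In $\R^2$, take
\begin{align*}
V_1&=C(0,2), & V_2&=C(1,2), & V_3&=C(1,3),\\
V_4&=C(0,0), & V_5&=C(3,3), & V_{p_j}&=C(3+j,3+j),\\
V_6&=V_2\cap\{x\geq2\}, & V_7&=V_2\cap\{x\leq1\}, & V_s&=C(0,r+4)\cap\{x\geq3\},\\
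V_8&=V_1\cap\{x\geq3\}, & V_9&=V_3\cap\{x\geq3\}, & V_t&=C(0,3)\cap\{x\geq3\},\\
V_q&=[-1,0]\times\{0\}, & V_w&=[-1,4]\times\{0\}. &&
\end{align*}
The codeword at the origin is $\zeta$. After leaving the origin along a ray, we see one of the following sequences of nonempty codewords (or none), and each sequence occurs:
\begin{gather*}
(14w,\,148stw),\quad(1,\,18st),\quad(1237,\,123,\,1236,\,123689st),\\
(3,\,39st),\quad(35,\,359st),\quad(s),\quad(p_j,\,sp_j),\quad(qw)~.
\end{gather*}
So these sets realize $\mathcal{H}_r$. For $\G_\infty$, their products with $\R^m$ satisfy (F2).

For finite $a$, intersect these products with a large closed ball centered at the origin. The planar region of $123689st$ has nonempty interior, so there are six disjoint small caps on which the codeword is $123689st$. Slice them with the first six added codewords as labels. Then slice, with label $2357$, a small cap around a point $(0,0,y)$ of the sphere. Before slicing, the codewords in that cap are $\zeta$, $1237$, $35$, $3$, $14w$, $1$, $qw$, the $p_j$, and $\emptyset$. Afterward, they are $2357$, $237$, $35$, $3$, and $\emptyset$. Nothing changes in the ball away from its boundary, so we obtain a realization of $\G_a$ that satisfies (F2).

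We turn to (F1). Let $\{V_i\}$ be any closed convex realization of $\G_a$, and let $Z:=V_\zeta$. Choose $u\in V_{148stw}$ and $v\in V_{359st}$. By (R4) and Lemma~\ref{lem:face} with $(P,Q,R)=(V_4,V_q,V_5)$, it suffices to show that $u,v\notin\aff Z$. Suppose otherwise. Choose $o\in V_{123689st}$ and a point $z$ in the relative interior of $Z$. Then
\begin{equation}\label{eq:piece}
Z\text{ contains a segment }[z,z']\text{, with }z'\neq z\text{, that lies in }[z,u]\text{ or in }[z,v]~.
\end{equation}
Map a tetrahedron affinely onto $\conv\{u,v,o,z\}$, sending its vertices to these four points, and replace each $V_i$ by its preimage. This preserves (R1)--(R3), the codewords at the four points, and~\eqref{eq:piece}. So we may assume that $u,v,o,z$ are the vertices of a tetrahedron containing all the $V_i$.

Let $X:=V_{12}$, $Y:=V_{23}$, and $M:=X\cap Y$. Note that $M$ contains $Z$ and $o$. By~\eqref{eq:piece}, one of the edges $[u,z]\subseteq V_4$ and $[v,z]\subseteq V_5$ lies in $\aff Z$. Therefore Lemma~\ref{lem:flat}, applied to $(V_4,X,V_5)$, shows that
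\begin{equation}\label{eq:cross}
\text{every segment from }[u,z]\text{ to }[v,z]\text{ that meets }X\text{ also meets }Z~.
\end{equation}
The edge $[u,v]$ lies in $V_t$, so it misses $V_7\supseteq Z$. Hence it misses $X$ by~\eqref{eq:cross}, and it misses $Y\subseteq X\cup V_7$ too. By (R1) and connectedness, it contains a point of $V_2$, which differs from $u$ and $v$.

Let $\lambda_o$ and $\lambda_z$ be the barycentric coordinates belonging to $o$ and $z$, and let $h:=\lambda_o+\lambda_z$. Then $h>0$ on $X\cup Y$. For $0\leq\theta\leq1$, let $T_\theta$ be the triangle with vertices $u$, $v$, and $z_\theta:=(1-\theta)o+\theta z\in M$. For $S\in\{X,Y,M\}$, let $h_S(\theta)$ be the minimum of $h$ on $S\cap T_\theta$. The projective map $(\lambda_z/h,\,1/h)$ takes $S$ to a compact convex subset of the plane, whose upper boundary is the graph of $1/h_S$. So $1/h_S$ is concave and upper semicontinuous on $[0,1]$, and hence $h_S$ is continuous. The following sets are therefore open in $(0,1]$:
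\[
I_X:=\{\theta\in(0,1]\mid h_X(\theta)<h_M(\theta)\}~,\qquad I_Y:=\{\theta\in(0,1]\mid h_Y(\theta)<h_M(\theta)\}~.
\]
The next four statements together contradict the connectedness of $(0,1]$.

\emph{The sets $I_X$ and $I_Y$ cover $(0,1]$.} By~\eqref{eq:piece}, $M$ contains the triangle $\conv\{o,z,z'\}$. For $\theta>0$, this triangle contains an initial piece of $[z_\theta,u]$ or of $[z_\theta,v]$. So Lemma~\ref{lem:triangle} applies to $T_\theta$ and $(V_1,V_2,V_3)$, and gives $\theta\in I_X\cup I_Y$.

\emph{The sets $I_X$ and $I_Y$ are disjoint.} By (R2) and Lemma~\ref{lem:rigid}, $X\cup Y$ is convex. If $\theta$ were in both sets, then a point of $X\cap T_\theta$ and a point of $Y\cap T_\theta$ would be joined by a segment on which $h<h_M(\theta)$. By connectedness this segment meets $M$, which is impossible.

\emph{Small values of $\theta$ are not in $I_Y$.} The triangle $T_0$ lies in $V_t$ and so misses the closed set $V_7$. For small $\theta$, the triangle $T_\theta$ also misses $V_7$, and then $Y\cap T_\theta=M\cap T_\theta$ by (R2).

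\emph{The value $1$ is not in $I_X$.} Otherwise, the segment of $T_1$ on which $h=h_X(1)$ would meet $X$ but not $M\supseteq Z$, contrary to~\eqref{eq:cross}.
\end{proof}

\begin{lem}\label{lem:open-a}
For $3\leq a\leq\infty$ and every code $\D$, we have $\odim(\G_a)=\odim(\G_a[\D])=a$.
\end{lem}
\begin{proof}
First let $a=\infty$, and suppose that $\{U_i\}$ is a convex open realization of $\G_\infty$. In this code $U_{89}\subseteq U_{12}$. So, by (R1), a segment from $U_{148stw}$ to $U_{359st}$ meets all three petals $U_4$, $U_{12}$, $U_5$. The segment lies in $U_s$, which misses $U_\zeta$. Taking preimages under an affine map from $\R^2$ whose image contains the segment and a point of $U_\zeta$, we contradict Proposition~\ref{prop:sunflower}. So $\G_\infty$ is not open convex, and neither is $\G_\infty[\D]$.

Now let $a=r+3$ be finite. In any convex open realization of $\G_a$, the set $U_s$ meets all $a$ petals in (R3) but not the center. Hence $a\leq\odim(\G_a)\leq\odim(\G_a[\D])$, by Proposition~\ref{prop:sunflower}. Both codes have $a+1$ maximal codewords. By Propositions~\ref{prop:open-bound} and~\ref{prop:insert}, it remains only to find an open convex subset of $\G_a$ that contains the maximal codewords.

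Use coordinates $(x,y,z,\omega_1,\dots,\omega_r)$ on $\R^a$. Let $\Omega$ be the set where $0<\omega_j<1$ for all $j$ (so $\Omega=\R^3$ if $r=0$), and let $L:=\{2x-y-z>1\}$. Define
\begin{gather*}
U_1=\Omega\cap\{y>x,~z<1\},\quad U_2=\Omega\cap\{|z|<1\},\quad U_3=\Omega\cap\{y>-x,~z>-1\},\\
U_4=U_w=U_1\cap L,\quad U_5=U_3\cap L,\quad U_q=U_4\cap U_5,\\
U_6=U_{12}\cap\{x<0\},\quad U_7=U_{23}\cap\{x>0\},\quad U_s=\{2x+y-z+1<\textstyle\sum_j(\omega_j-1)\},\\
U_t=U_s\cap\Omega,\quad U_8=U_t\cap\{z<1\},\quad U_9=U_t\cap\{z>-1\}~.
\end{gather*}
Define $U_{p_j}$ by the same inequalities as $U_q$, except that $\omega_j<1$ is omitted. Outside $\Omega$, the only possible codewords are $\emptyset$, $s$, $p_j$, and $sp_j$. Inside $\Omega$, the possibilities are as follows.
\[
\begin{array}{l|l}
\text{Region}&\text{Possible codewords}\\ \hline
z\leq-1&\emptyset,~1,~14w,~8st,~18st,~148stw\\
z\geq1&\emptyset,~3,~35,~9st,~39st,~359st\\
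|z|<1,~y\leq-|x|&2,~289st\\
|z|<1,~y>-|x|,~x<0&126,~1236,~12689st,~123689st\\
|z|<1,~y>-|x|,~x=0&123\\
|z|<1,~y>-|x|,~x>0&237,~1237,~2357,~\zeta
\end{array}
\]
Here the fourth and fifth regions miss $L$, because $2x-y<0$ there; and the fifth and sixth miss $U_s$, because $2x+y>0$ there. All listed codewords belong to $\G_a$. When every $\omega_j$ is slightly less than $1$, the points with
\[
(x,y,z)~=~(-3,-2,-6),\quad(3,-2,6),\quad(-3,4,0),\quad(3,4,0)
\]
have codewords $148stw$, $359st$, $123689st$, and $\zeta$, respectively. Making $\omega_j$ large at the last point gives $sp_j$. So all maximal codewords occur.
\end{proof}

\subsection{The Classification}
We now have every code that we need.

\begin{thm}[Theorem~\ref{thm:main}, restated]
For $k\geq4$, the set of pairs $(\odim(\code),\cdim(\code))$, over all codes $\code$ with exactly $k$ maximal codewords, is
\[
\{(1,1)\}~\cup~\big\{(a,b)\mid a\in\{2,\dots,k-1\}\cup\{\infty\},~2\leq b\leq\infty\big\}~.
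\]
\end{thm}
\begin{proof}
No other pair occurs, by Propositions~\ref{prop:dim-1} and~\ref{prop:open-bound}. For the converse, it suffices to find codes with at most $k$ maximal codewords, as we can then add singleton codewords on new neurons. The code $\{\mathbf{1},\emptyset\}$ gives $(1,1)$.

Let $a\in\{2,\dots,k-1\}\cup\{\infty\}$. By Lemmas~\ref{lem:frame-2} and~\ref{lem:frame-a}, $\G_a$ is a frame. It has four maximal codewords if $a\in\{2,\infty\}$, and $a+1\leq k$ otherwise. If $3\leq b\leq\infty$, use Example~\ref{ex:all-values} to choose $\D$ with $\cdim(\D)+2=b$. Then $\G_a[\D]$ gives the pair $(a,b)$, by Proposition~\ref{prop:insert} and Lemmas~\ref{lem:open-2} and~\ref{lem:open-a}.

Finally, let $b=2$. For $3\leq a\leq k-1$, take $\mathcal{S}_a$ from Example~\ref{ex:sunflower}. For $a\in\{2,\infty\}$, take $\G_a$ itself: it has a closed convex realization in the plane, and none on a line by Proposition~\ref{prop:dim-1}.
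\end{proof}

\begin{remark}[Adding one codeword]
The neurons $e_\tau$ serve only to make the dimension exact. Let $\G_2(\D)$ be the result of deleting them from $\G_2[\D]$. Then
\[
\cdim(\D)+1~\leq~\cdim(\G_2(\D))~\leq~\cdim(\D)+2~.
\]
For the lower bound, take a closed convex realization and the convex hull $\Pi$ of one point with codeword $\eta\cup\tau$ for each $\tau\in\D$. The function $g$ of (F1) is positive on $\Pi$, so $\{V_i\cap\Pi\}_{i\in N}$ realizes $\D$ in $A$. Now, adding one codeword to $\D$, on the same neurons, adds one non-maximal codeword to $\G_2(\D)$. By~\cite[Theorem~3.7]{GJMS}, such an addition can raise $\cdim(\D)$ from $2$ to any $n\geq2$. Hence, even with four maximal codewords, one new non-maximal codeword can raise the closed embedding dimension from at most four to an arbitrarily large finite value.
\end{remark}

\section{Discussion}\label{sec:discussion}
For codes with at most three maximal codewords, the open and closed embedding dimensions agree, and they equal $1$, $2$, or $\infty$ (by~\cite{JSS} and Proposition~\ref{prop:dim-1}). We have seen that a fourth maximal codeword separates the two theories. An open realization can be rebuilt from the affine span of one point for each maximal codeword. In a closed realization, the non-maximal codewords alone can demand any number of dimensions. This happens even though each neuron of $\G_2[\D]$ lies in at most three maximal codewords.

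Our constructions rely on regions with empty interior. Indeed, by (F1), no code $\G_a[\D]$ has a realization that is nondegenerate in the sense of~\cite{cruz}. Jeffs determined all triples of open, closed, and nondegenerate embedding dimensions when the number of maximal codewords is unrestricted~\cite{jeffs-vectors}. We do not know exactly which triples occur with $k$ maximal codewords. For instance, for $k\geq 4$, can such a code have open and closed embedding dimension two, and nondegenerate embedding dimension $k-1$?

\end{document}
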